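# A sharp condition against spurious modes in multivariate normal kernel smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed bandwidth matrix, feature significance detects features of the smoothed density, and in $d\ge2$ dimensions smoothing can split one mode into several. This paper gives a sharp condition under which the normal kernel cannot do so. If $f^{-1/(d-1)}$ is convex, then for every bandwidth matrix the expected kernel density estimator has exactly one stationary point, has negative definite curvature there, and decreases strictly along every ray from it. No symmetry, smoothness or moments are assumed. Conversely, every other density has a restriction to a convex set whose smoothing by some normal kernel is multimodal. The proof extends a contraction property of moment maps beyond log-concavity. As an application, under the same condition a gradient test with conservative thresholds of order $\log n$ reports two separate clusters with probability at most $\alpha$, simultaneously over all bandwidth matrices.

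## 1. Introduction

A significant modal region in multivariate data is usually read as a subpopulation. Duong et al. (2008) extended the feature significance of Godtliebsen et al. (2002) to arbitrary dimensions and general bandwidth matrices, and proposed inspecting gradient and curvature tests over a range of these matrices. Their main application is flow cytometry, where data are routinely *gated*, that is, restricted to a region such as a hyperrectangle.

At a fixed bandwidth matrix $H$ such tests describe the smoothed density $f_H=f*K_H$ rather than $f$ itself; see Chaudhuri and Marron (2000). Two significant modes may therefore be real features of $f_H$ and still be artefacts of the smoothing. We ask which densities are safe from this: *for which $f$ is it impossible to produce a second mode by any choice of convex gate and bandwidth matrix?*

In one dimension every unimodal density is safe with the normal kernel (Ibragimov, 1956; see also Silverman, 1981). In higher dimensions $f_H$ is known to be unimodal if $f$ is log-concave (Brascamp and Lieb, 1976), or centrally symmetric with convex upper level sets (Anderson, 1955). It is also unimodal once a scalar bandwidth exceeds half the diameter of the support (see Bozorgnia, 2026). Heavy tails exclude the first case, gating destroys the second, and the third concerns only very large bandwidths.

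The natural way to weaken log-concavity is to ask that a negative power of $f$ be convex, but the known results are discouraging. The convolution theorem for power-concave functions needs two exponents with non-negative sum (see Uhrin, 1984), which for a normal kernel means log-concavity again. Moreover, Ishige et al. (2022) show that for $d\ge2$, under any power concavity weaker than log-concavity, normal smoothing can destroy the convexity of the level sets.

We show that the uniqueness of the mode survives, and that the answer to our question is exactly the class of densities for which $f^{-1/(d-1)}$ is convex. To our knowledge uniqueness was not previously known under any power concavity weaker than log-concavity. Our method is closest to that of Ruan (2027) for optimal transport maps, and we compare the two in Section 2.2.

Section 2 states the main theorem, the representation behind it, and its converse. Section 3 draws the consequences for significance testing, and Section 4 gives examples. The theorems are proved in the Appendix.

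## 2. Stationary points of the smoothed density

For a random sample $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, put

$$\hat f(x;H)=n^{-1}\sum_{i=1}^nK_H(x-X_i),\qquad f_H=\mathbb E\hat f(\cdot\,;H)=f*K_H,$$

where $K_H(x)=(\det H)^{-1/2}K(H^{-1/2}x)$. The kernel gradient and curvature estimators are unbiased for $\nabla f_H$ and the Hessian $\nabla^2f_H$. We use two conditions.

(A1) The dimension is $d\ge2$, the kernel $K$ is the standard normal density, and bandwidth matrices are symmetric and positive definite.

(A2) $f=V^{-(d-1)}$ almost everywhere, for some convex $V:\mathbb R^d\to[0,\infty]$.

Condition (A2) holds for log-concave densities. More generally, it holds whenever $f^{-1/\beta}$ is convex for some $\beta\ge d-1$. The case $\beta=d$ gives the densities of the convex measures of Borell (1975).

### 2.1. Gradient and curvature

We write $\prec$ and $\preceq$ for the usual order on symmetric matrices.

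**Theorem 1.** *Assume (A1) and (A2). For every bandwidth matrix $H$ there are a point $m_H$ and a continuous symmetric matrix function $S_H$, with $0\prec S_H(x)\preceq I$, such that for all $x$*

$$H^{1/2}\nabla f_H(x)=-f_H(x)\,S_H(x)\,H^{-1/2}(x-m_H).\tag{1}$$

*In particular:*

*(a) $m_H$ is the only stationary point of $f_H$;*

*(b) $(x-m_H)^T\nabla f_H(x)<0$ for all $x\ne m_H$;*

*(c) $\nabla^2f_H(m_H)$ is negative definite.*

Thus smoothing creates no secondary modes, saddle points or anti-modes. The upper level sets of $f_H$ are star-shaped about $m_H$, although they need not be convex. By (a), (c) and the implicit function theorem, $m_H$ is a smooth function of $H$.

Identity (1) also controls the population mean shift step $x^+=x+H\nabla f_H(x)/f_H(x)$, since

$$H^{-1/2}(x^+-m_H)=\{I-S_H(x)\}H^{-1/2}(x-m_H).$$

The iterates stay in a compact ellipsoid, on which the norm of $I-S_H$ is bounded by a constant less than one. They therefore converge geometrically to $m_H$ from every starting point.

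### 2.2. A contraction property of moment maps

When $H=I$, the origin is stationary for $f_H$ exactly when the probability measure proportional to $fK$ has mean zero. Theorem 1 follows from a representation of such measures.

**Theorem 2.** *Assume (A1). Let $\mu$ be a probability measure with mean zero and density $V^{-(d-1)}K$, where $V:\mathbb R^d\to[0,\infty]$ is convex. Then there is a convex function $\varphi:\mathbb R^d\to\mathbb R$, with 1-Lipschitz gradient and $e^{-\varphi}$ integrable, such that $\nabla\varphi(X)$ has law $\mu$ when $X$ has density proportional to $e^{-\varphi}$.*

Without the Lipschitz bound this is the *moment map* representation of Berman and Berndtsson (2013) and Cordero-Erausquin and Klartag (2015), whose variational functional we use. The bound is known when $\mu$ has a log-concave density relative to the normal law; see Klartag (2014) and Fathi (2019, Corollary 2.4). In Theorem 2 neither that relative density nor $\mu$ itself need be log-concave. We pass to Theorem 1 by the integration by parts that Fathi (2019) uses to construct Stein kernels.

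Convex order was used to study contracting transport maps by Gozlan and Juillet (2020) and Fathi et al. (2020). Ruan (2027), building on an argument of Gozlan, combines it with cancellation of common mass, Strassen's theorem, and a determinant inequality with exponent $1/(d-1)$ on the flat parts of a convex function. Our proof has the same outline, with two differences.

1. Ruan transports one given density to another, and needs a convexity condition on their ratio after every translation. For the pair $K$ and $fK$, translations produce exponential tilts of $f$, and tilting does not preserve (A2). For a moment map the source density is determined by the map, and the tilt cancels; see (9).
2. Our convexity constraint acts on the target side. This calls for a different determinant inequality and for an argument that excludes singular mass. Both are in Lemma 3, whose Hessian comparison is of the kind used for convex envelopes by Alvarez et al. (1997).

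### 2.3. Gating and the converse

A *gate* is a convex set $G$ with $\int_Gf>0$, and the gated density is $f^G=f1_G/\int_Gf$.

**Theorem 3.** *Assume (A1). For an arbitrary density $f$ the following are equivalent.*

*(a) $f$ satisfies (A2).*

*(b) For every gate $G$ and every $H$, the function $f^G*K_H$ has exactly one stationary point.*

*(c) For every bounded gate $G$ and every $h>0$, the function $f^G*K_{h^2I}$ has only one local maximum.*

*Further, for every $0<\beta<d-1$ and every $H$, there is a bounded, compactly supported density $f$ such that $f^{-1/\beta}$ is convex and $f_H$ has at least two local maxima.*

So the exponent in (A2) cannot be improved in any dimension or for any bandwidth matrix. The same exponent makes one-dimensional marginals unimodal (Borell, 1975; Brascamp and Lieb, 1976), and our proof of necessity exploits this by gating on thin cones.

## 3. Consequences for hypothesis tests

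### 3.1. The two null hypotheses

Duong et al. (2008, Section 3.3) describe the gradient and curvature tests as complementary. Under (A1) and (A2), Theorem 1 makes this exact for $f_H$. The gradient null hypothesis holds at $m_H$ and nowhere else, and the curvature null hypothesis fails at $m_H$. There is no point at which both hold.

### 3.2. Significant clusters over all bandwidth matrices

For the normal kernel, the gradient statistic and effective sample size of Duong et al. (2008) are

$$\widehat W^{(1)}(x)=2(4\pi)^{d/2}\,n\,(\det H)^{1/2}\,\frac{\|H^{1/2}\nabla\hat f(x;H)\|^2}{\hat f(x;H)},\qquad \mathrm{ESS}(x)=\frac{n\hat f(x;H)}{K_H(0)}.$$

Fix $0<\alpha<1$ and put

$$\kappa=2(d+1)(d+2)\log(2n+1)+4\log(8/\alpha).$$

A *significant cluster at $H$* is a connected component of a set $\{\hat f(\cdot\,;H)>\lambda\}$, $\lambda>0$, whose boundary points all satisfy

$$\mathrm{ESS}(x)\ge2\kappa,\qquad \widehat W^{(1)}(x)>36(d+1)2^{d/2}\kappa.\tag{2}$$

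In words, its bounding contour lies inside the significant gradient region.

**Theorem 4.** *Assume (A1).*

*(a) Suppose $f$ satisfies (A2). For every $n$, with probability at least $1-\alpha$, every significant cluster at every $H$ contains $m_H$. On this event no $H$ gives two disjoint significant clusters.*

*(b) Suppose $f$ does not satisfy (A2). Then there are a bounded gate $G$ and an $h>0$ such that a sample of size $n$ from $f^G$ gives two disjoint significant clusters at $h^2I$, with probability tending to one as $n\to\infty$.*

In part (a) the bandwidth matrix may be chosen after looking at the data. The result also applies after any gate fixed in advance. Two disjoint significant clusters are thus evidence about $f$ itself, at level $\alpha$. The constants in (2) are conservative, and we make no claim about the chi-squared and Hochberg calibration of Duong et al. (2008).

## 4. Examples

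### 4.1. Gated heavy-tailed populations

The multivariate $t$ density with $k>0$ degrees of freedom is proportional to $Q^{-(k+d)}$, where $Q(y)=(1+y^T\Sigma^{-1}y/k)^{1/2}$ is convex. The multivariate Pareto density has the same form, with $Q(y)=1+y_1+\dots+y_d$ on the positive orthant and $Q=\infty$ elsewhere.

Both satisfy (A2), and so do all their gated versions. For instance, a multivariate Cauchy population cut by a half-space is neither log-concave nor centrally symmetric, and has no mean. Its smoothed density still has a single stationary point for every $H$.

### 4.2. A density at the critical exponent

The following example indicates the strength of Theorem 1. Let $C_0,C_1$ be origin-symmetric convex bodies in $\mathbb R^k$, and let $\gamma$ be the standard normal law there. Put

$$C_s=(1-s)C_0+sC_1,\qquad \ell(s)=(1-s)\gamma(C_0)^{1/k}+s\gamma(C_1)^{1/k}.$$

The density proportional to $\ell(s)^{-k}$ on $\{(s,y):0\le s\le1,\ y\in C_s\}$ satisfies (A2) with $d=k+1$.

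Take $H=\operatorname{diag}(h^2,1,\dots,1)$. By symmetry $m_H$ lies on the $s$-axis, so $f_H(s,0)$ is unimodal in $s$. Letting $h\to0$ shows that the continuous function $\gamma(C_s)/\ell(s)^k$ is quasi-concave on $[0,1]$. It equals one at both ends, so $\gamma(C_s)^{1/k}\ge\ell(s)$.

This is the Gaussian Brunn–Minkowski inequality conjectured by Gardner and Zvavitch and proved by Eskenazis and Moschidis (2021). See Milman et al. (2026) for recent extensions.

## 5. Conclusion

For the normal kernel in $d\ge2$ dimensions, convexity of $f^{-1/(d-1)}$ is necessary and sufficient for unimodality under all convex gates and all bandwidth matrices. In this sense it takes over the role that unimodality plays in one-dimensional scale space.

The condition is not necessary for a single ungated density, as symmetric examples show. Our proof uses the quadratic exponent of the normal kernel, and we do not know whether other log-concave kernels preserve unimodality under (A2).

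## Appendix. Proofs

We write $B(z,r)$ for a ball and $\partial g$ for a subdifferential. Four standard results are used.

(F1) Let $g$ be proper, convex and lower semicontinuous. The maximum
$$\varphi_g(x)=\max_y\{x^Ty-\tfrac12\|y\|^2-g(y)\}$$
is attained at a unique point $T_g(x)$, characterized by $x-T_g(x)\in\partial g(T_g(x))$. The function $\varphi_g$ is convex, and $\nabla\varphi_g=T_g$ is 1-Lipschitz (Rockafellar, 1970, Section 31). By strong concavity of the maximand,
$$x^Ty-\tfrac12\|y\|^2-g(y)\le\varphi_g(x)-\tfrac12\|y-T_g(x)\|^2.\tag{3}$$

(F2) A convex function $\psi$ which is finite on an open set has a second-order Taylor expansion at almost every point $z$ of that set. At almost every such point, $\operatorname{vol}\partial\psi(B(z,r))/\operatorname{vol}B(z,r)\to\det\nabla^2\psi(z)$ as $r\to0$ (McCann, 1997, Appendix).

(F3) For a finite Borel measure $\nu$, the ratio $\nu(B(z,r))/\operatorname{vol}B(z,r)$ tends Lebesgue-almost everywhere to the density of the absolutely continuous part. It tends to infinity almost everywhere with respect to the singular part (Rudin, 1987, Chapter 7).

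(F4) Let $\sigma_-,\sigma_+$ be probability measures with finite first moments, and suppose $\int h\,d\sigma_-\le\int h\,d\sigma_+$ for all convex Lipschitz $h$. Then there are $Y\sim\sigma_-$ and $Y'\sim\sigma_+$ with $\mathbb E(Y'\mid Y)=Y$ (Strassen, 1965).

### A.1. The moment map

Theorem 2 is proved first, using Lemmas 1–3. The plan is to minimize the moment map functional over potentials that already satisfy the Lipschitz bound, and then to show that the minimizer represents $\mu$.

Let $\mu$ be as in Theorem 2, and let $\Omega$ be the interior of $\{V<\infty\}$. This is an open convex set with $\mu(\Omega)=1$, so it contains the mean $0$. Since $V$ is continuous on $\Omega$, the density of $\mu$ is bounded away from zero on compact subsets of $\Omega$.

Let $\mathcal G$ be the set of lower semicontinuous convex $g:\mathbb R^d\to(-\infty,\infty]$ with $\int|g|\,d\mu<\infty$. Each such $g$ is finite on $\Omega$. Define

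$$J(g)=\int g\,d\mu-\log\int e^{-\varphi_g(x)}\,dx.$$

**Lemma 1.** *The functional $J$ is finite on $\mathcal G$, and attains its minimum at some $g$ with $g\ge0=g(0)$.*

**Proof.** Adding $p^Ty+b$ to $g$ changes $\varphi_g(x)$ to $\varphi_g(x-p)-b$. Since $\mu$ has mean zero, $J$ is unchanged. We may therefore subtract a supporting affine function at the origin and assume $g\ge0=g(0)$.

Put $a=\int g\,d\mu$, and fix $r>0$ such that the closure of $B(0,2r)$ lies in $\Omega$. For $\|y\|\le r$, convexity bounds $g(y)$ by its average over $B(y,r)$. Hence $g(y)\le Ca$, with $C$ independent of $g$. Trying $y=0$ and $y=rx/\|x\|$ in the definition of $\varphi_g$ gives

$$\varphi_g(x)\ge\max\{0,\ r\|x\|-r^2/2-Ca\}.\tag{4}$$

Thus $\int e^{-\varphi_g}\le C'(1+a)^d$ and $J(g)\ge a-d\log(1+a)-\log C'$. So $J$ is finite and bounded below, and $a$ stays bounded along a normalized minimizing sequence $g_j$.

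The same averaging bounds the $g_j$ uniformly on compact subsets of $\Omega$. A subsequence therefore converges on $\Omega$ to a finite convex function (Rockafellar, 1970, Theorem 10.9). Extend this limit by $+\infty$ outside $\Omega$, and let $g$ be its lower semicontinuous hull. Then $g\ge0=g(0)$, and

$$\varphi_g(x)=\sup_{y\in\Omega}\{x^Ty-\tfrac12\|y\|^2-g(y)\}\le\liminf_j\varphi_{g_j}(x).$$

Fatou's lemma gives $\int g\,d\mu\le\liminf\int g_j\,d\mu$. With the integrable majorant supplied by (4), it also gives $\limsup\int e^{-\varphi_{g_j}}\le\int e^{-\varphi_g}$. Hence $g$ is a minimizer. □

Fix this $g$, and write $\varphi=\varphi_g$, $T=T_g$ and $Z=\int e^{-\varphi}$. Let $X$ have density $e^{-\varphi}/Z$, and let $\nu$ be the law of $T(X)$. By (4), both $X$ and $T(X)$ have moments of all orders. We must show that $\nu=\mu$.

**Lemma 2.** *For every convex Lipschitz $h$ we have $\int h\,d\nu\le\int h\,d\mu$. Moreover $\int g\,d\nu=\int g\,d\mu$.*

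**Proof.** Minimality says that, for $\tilde g\in\mathcal G$,

$$\int(\tilde g-g)\,d\mu\ge\log\mathbb E\exp\{\varphi(X)-\varphi_{\tilde g}(X)\}.\tag{5}$$

Take $\tilde g=g+th$, where $t>0$ and $h$ has Lipschitz constant $L$. By (3),

$$\varphi_{\tilde g}(x)\le\varphi(x)-th(T(x))+t^2L^2/2.$$

Then (5) and Jensen's inequality give $\int h\,d\mu\ge\int h\,d\nu-tL^2/2$. Letting $t\to0$ proves the first claim. Since $g$ is an increasing limit of non-negative convex Lipschitz functions, it follows that $\int g\,d\nu\le\int g\,d\mu$.

For the reverse inequality take $\tilde g=(1-t)g$ with $0<t\le1/2$, and write $T_t=T_{\tilde g}$. From $\tilde g\le g$ and (3),

$$\varphi(x)\le\varphi_{\tilde g}(x)\le\varphi(x)-\tfrac12\|T_t(x)-T(x)\|^2+t\,g(T_t(x)).\tag{6}$$

The point $T_t(x)$ minimizes $(1-t)g(y)+\|x-y\|^2/2$. Comparison with $y=0$ gives $g(T_t(x))\le\|x\|^2$, so (6) shows that $T_t(x)\to T(x)$ as $t\to0$. Comparison with $y=T(x)$ then gives $\limsup_{t\to0}g(T_t(x))\le g(T(x))$.

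By (5), (6) and Jensen's inequality, $\int g\,d\mu\le\mathbb E\,g(T_t(X))$. Fatou's lemma, with majorant $\|X\|^2$, yields $\int g\,d\mu\le\int g\,d\nu$. □

Call $z\in\Omega$ *regular* if $g$ has a second-order Taylor expansion at $z$. With $\psi=g+\|\cdot\|^2/2$ we have $T^{-1}(B(z,r))=\partial\psi(B(z,r))$. At a regular point this set shrinks to $z+\nabla g(z)$ as $r\to0$. By (F2) and (F3), the absolutely continuous part of $\nu$ therefore has density

$$\rho(z)=Z^{-1}e^{-\varphi(z+\nabla g(z))}\det\{I+\nabla^2g(z)\}\tag{7}$$

almost everywhere on $\Omega$. We use (7) to define $\rho$ at every regular point, and define $U(z)\in(0,\infty)$ by $\rho=U^{-(d-1)}K$.

The next lemma says that $U$ is concave wherever $g$ is affine. This will conflict with the convexity of $V$ unless $\nu=\mu$.

**Lemma 3.** *Let $z_1,\dots,z_k$ be regular points, not all equal. Let $t_i>0$ sum to one, and suppose that $y=\sum t_iz_i$ satisfies $g(y)=\sum t_ig(z_i)$. Then $\nu(B(y,r))=O(r^d)$ as $r\to0$. If $y$ is regular, then also*

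$$U(y)\ge\sum_it_iU(z_i).$$

**Proof.** Since $y\in\Omega$, we can choose $p\in\partial g(y)$. The convex function $D(z)=g(z)-g(y)-p^T(z-y)$ is non-negative, and $\sum t_iD(z_i)=0$. So $D$ vanishes on the convex hull of the $z_i$, and $\nabla g(z_i)=p$ for all $i$.

Put $B_i=\nabla^2g(z_i)\succeq0$. Since $D$ vanishes on the segment from $z_i$ to $z_j$, we have $(z_j-z_i)^TB_i(z_j-z_i)=0$, and hence $B_i(z_j-z_i)=0$. Thus any non-zero difference $e=z_j-z_l$ is annihilated by every $B_i$.

Let $M_i=(I+B_i)^{-1}$ and $M=\sum t_iM_i$. These positive definite matrices all fix $e$, so their determinants equal those of their restrictions to $e^\perp$. Minkowski's determinant inequality in dimension $d-1$ gives

$$(\det M)^{1/(d-1)}\ge\sum_it_i(\det M_i)^{1/(d-1)}.\tag{8}$$

For small $\xi$ put $\eta=M^{-1}\xi$ and $\xi_i=M_i\eta$, so that $\sum t_i\xi_i=\xi$. Then

$$\sum_it_i\,\xi_i^TB_i\xi_i=\eta^TM\eta-\sum_it_i\|\xi_i\|^2\le\xi^T(M^{-1}-I)\xi.$$

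Convexity of $D$ and the expansions at the $z_i$ now give

$$0\le D(y+\xi)\le\sum_it_iD(z_i+\xi_i)\le\tfrac12\xi^T(M^{-1}-I)\xi+o(\|\xi\|^2).$$

In particular $D(y+\xi)\le C\|\xi\|^2$ for small $\xi$. Let $r$ be small, $z\in B(y,r)$ and $q\in\partial g(z)$. A step of length $r$ from $z$ in the direction $q-p$ shows that $r\|q-p\|\le4Cr^2$. Hence $T^{-1}(B(y,r))\subset B(y+p,(1+4C)r)$. The density of $X$ is bounded, so the first claim follows.

If $y$ is regular, the same expansion gives $\nabla g(y)=p$ and $I+\nabla^2g(y)\preceq M^{-1}$. For $z\in\{y,z_1,\dots,z_k\}$ we have $T(z+p)=z$ and $D(z)=0$, so

$$\varphi(z+p)=\tfrac12\|z\|^2+p^Tz-g(z)=\tfrac12\|z\|^2+p^Ty-g(y).\tag{9}$$

By (7) and (9), $U(z)=c\,[\det\{I+\nabla^2g(z)\}]^{-1/(d-1)}$ at all these points, with one constant $c>0$. Therefore $U(z_i)=c(\det M_i)^{1/(d-1)}$ and $U(y)\ge c(\det M)^{1/(d-1)}$. The second claim follows from (8). □

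**Proof of Theorem 2.** Suppose $\nu\ne\mu$. Let $\sigma_+$ and $\sigma_-$ be the positive and negative parts of $\mu-\nu$, divided by their common mass.

There is a Borel set $A$ of regular points, on which $U>V$, such that $\sigma_+(A)=1$ and $\sigma_-(A)=0$. By (F3), $\sigma_-$-almost every $y\in\Omega$ has one of the following properties:

(i) $r^{-d}\nu(B(y,r))\to\infty$ as $r\to0$;

(ii) $y$ is regular and $U(y)<V(y)$.

By Lemma 2 and (F4) there are $Y\sim\sigma_-$ and $Y'\sim\sigma_+$ with $\mathbb E(Y'\mid Y)=Y$ and $\mathbb E\,g(Y')=\mathbb E\,g(Y)<\infty$. Since $Y'\in\Omega$ almost surely, so is $Y$. Equality must hold in the conditional Jensen inequality, so $\mathbb E\{g(Y')\mid Y\}=g(Y)$ almost surely.

Hence we can choose $y\in\Omega\setminus A$, satisfying (i) or (ii), such that $(y,g(y))$ is the mean of a probability measure carried by $\{(z,g(z)):z\in A\}$.

In finite dimensions the mean of a probability measure lies in the convex hull of any set that carries it. Indeed, if it did not, a separating hyperplane through the mean would carry the measure, and induction on the dimension would give a contradiction. We therefore have finite convex combinations

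$$y=\sum t_iz_i,\qquad g(y)=\sum t_ig(z_i),\qquad z_i\in A,\quad t_i>0.$$

The $z_i$ are not all equal, because $y\notin A$. Lemma 3 excludes (i). It also excludes (ii), since for regular $y$

$$U(y)\ge\sum t_iU(z_i)>\sum t_iV(z_i)\ge V(y).$$

This contradiction shows that $\nu=\mu$. The required properties of $\varphi$ follow from (F1) and (4). □

### A.2. Gradient and curvature

**Proof of Theorem 1.** The function $f_H$ is smooth and positive and tends to zero at infinity, so it has a maximizer $m_H$. Condition (A2) is preserved by affine changes of variable. After the change $x\mapsto H^{-1/2}(x-m_H)$ we may assume $H=I$ and $m_H=0$.

Let $\mu$ have density $fK/f_I(0)$. It has all exponential moments, and its mean is $\nabla f_I(0)/f_I(0)=0$. Take $\varphi$ and $X$ from Theorem 2, and put $Y=\nabla\varphi(X)$ and $L(x)=\mathbb Ee^{x^TY}$. Then

$$f_I(x)=f_I(0)\,e^{-\|x\|^2/2}L(x).\tag{10}$$

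The Hessian of $\varphi$ exists almost everywhere, and $0\preceq\nabla^2\varphi\preceq I$. For fixed $x$, the function $w=\exp(x^T\nabla\varphi-\varphi)$ is locally Lipschitz and integrable. Its gradient $\{(\nabla^2\varphi)x-\nabla\varphi\}w$ is also integrable, and therefore integrates to zero. This gives

$$\nabla L(x)=\mathbb E\big(Ye^{x^TY}\big)=\mathbb E\big\{\nabla^2\varphi(X)e^{x^TY}\big\}\,x.$$

Differentiating (10) now yields (1), with

$$S_I(x)=L(x)^{-1}\,\mathbb E\big[\{I-\nabla^2\varphi(X)\}e^{x^TY}\big].$$

This matrix is symmetric and continuous in $x$, and $0\preceq S_I(x)\preceq I$.

Suppose $e^TS_I(x_0)e=0$ for some $x_0$ and some $e\ne0$. Then $e^T\{I-\nabla^2\varphi(X)\}e=0$ almost surely, so $e^TS_I(x)e=0$ for every $x$. By (1), $f_I(te)$ is then constant in $t$, which is impossible. Hence $S_I(x)\succ0$ everywhere.

Statements (a) and (b) follow from (1), and so does (c), because $\nabla^2f_I(0)=-f_I(0)S_I(0)$. □

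### A.3. Gating

**Lemma 4.** *Assume (A1), and suppose that $f$ does not satisfy (A2). Then there are a bounded gate $G$, a number $h>0$, a hyperplane $\Pi$, and points $z_0,z_1$ on opposite sides of $\Pi$, such that $u=(f1_G)*K_{h^2I}$ satisfies*

$$\sup_\Pi u<\min\{u(z_0),u(z_1)\}.\tag{11}$$

**Proof.** Take $f$ finite everywhere, put $V=f^{-1/(d-1)}\in(0,\infty]$, and let $\mathcal L$ be the set of Lebesgue points of $f$. Write $z_s=(1-s)z_0+sz_1$. We first show that there are $z_0,z_1,z_t\in\mathcal L$, with $0<t<1$, such that

$$V(z_t)>(1-t)V(z_0)+tV(z_1).\tag{12}$$

Suppose there are none, and define $\tilde V(z)=\lim_{r\to0}\operatorname{ess\,sup}_{B(z,r)}V$. Almost every common translate of three given points lies in $\mathcal L$, so $\tilde V$ is convex.

For $z\in\mathcal L$, approximate continuity gives $\tilde V(z)\ge V(z)$. If $V(z)<b<\infty$, then $E=\{y\in\mathcal L:V(y)<b\}$ has Lebesgue density one at $z$. So $E$ meets $2y-E$ for every $y$ near $z$, which makes $y$ a midpoint of two points of $E$. Hence $V<b$ on $\mathcal L$ near $z$, and $\tilde V(z)\le b$. It follows that $\tilde V=V$ on $\mathcal L$. Then (A2) holds, a contradiction.

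Now fix a triple satisfying (12), and put $\ell(s)=(1-s)V(z_0)+sV(z_1)$. Choose $\eta>0$ and $R$ such that $0<\ell\le R$ on $[-\eta,1+\eta]$. For $\delta,h>0$ consider the truncated cone

$$G=\{z_s+\xi:\ -\eta\le s\le1+\eta,\ \ \xi\perp z_1-z_0,\ \ \|\xi\|\le\delta h\,\ell(s)\}.$$

Let $s\in\{0,t,1\}$. As $h\to0$, the set $(G-z_s)/h$ tends to a cylinder of radius $\delta\ell(s)$. Also $\int|f(y)-f(z_s)|K_{h^2I}(y-z_s)\,dy\to0$, because $z_s\in\mathcal L$. Therefore

$$\lim_{h\to0}u(z_s)=f(z_s)\,\mathbb P\{\chi^2_{d-1}\le\delta^2\ell(s)^2\}=c_d\,\delta^{d-1}\big[\{\ell(s)/V(z_s)\}^{d-1}+o(1)\big]$$

as $\delta\to0$, where $c_d>0$. The ratio $\ell(s)/V(z_s)$ equals one for $s=0,1$, and is less than one for $s=t$.

Let $\Pi$ be the hyperplane through $z_t$ orthogonal to $z_1-z_0$. For $x\in\Pi$ and $y\in G$ we have $\|y-x\|^2\ge\|y-z_t\|^2-(\delta hR)^2$. Hence $\sup_\Pi u\le e^{\delta^2R^2/2}u(z_t)$. Choosing first $\delta$ and then $h$ small gives (11), which also shows that $\int_Gf>0$. □

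**Proof of Theorem 3.** Gating preserves (A2), so (a) implies (b) by Theorem 1. Clearly (b) implies (c).

If (a) fails, take $u$ from Lemma 4. Since $u$ vanishes at infinity, it attains its maximum on each closed half-space bounded by $\Pi$. By (11) neither maximum lies on $\Pi$. So there are two local maxima, and (c) fails.

For the last statement, start from the density proportional to $y_1^{-\beta}$ on $[1,2]^d$. It violates (A2), because $y_1^{\beta/(d-1)}$ is strictly concave in $y_1$. Hence some gated version has two local maxima after smoothing with some $K_{h^2I}$. Apply the linear map $y\mapsto H^{1/2}y/h$ to that version. Both operations preserve boundedness, compact support and convexity of $f^{-1/\beta}$. □

### A.4. Hypothesis tests

**Lemma 5.** *Assume (A1), let $f$ be any density, and put $\tau_H^2=2\kappa K_H(0)/n$. With probability at least $1-\alpha$, for all $x$ and $H$,*

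$$|\hat f(x;H)^{1/2}-f_H(x)^{1/2}|\le\tau_H/\sqrt2,\tag{13}$$

$$\|H^{1/2}\{\nabla\hat f(x;H)-\nabla f_H(x)\}\|\le(d+1)^{1/2}\{2\tau_H\hat f(x;H)^{1/2}+\tau_H^2\}.\tag{14}$$

**Proof.** Let $P$ and $P_n$ be the true and empirical laws. We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension at most $v$, each of the suprema of $(P-P_n)/\sqrt P$ and $(P_n-P)/\sqrt{P_n}$ exceeds

$$2\big[\{v\log(2n+1)+\log(4/\delta)\}/n\big]^{1/2}$$

with probability at most $\delta$.

Ellipsoids are positivity sets of quadratic polynomials, so we may take $v=(d+1)(d+2)/2$. With $\delta=\alpha/2$ we obtain, with probability at least $1-\alpha$,

$$|P_n(E)^{1/2}-P(E)^{1/2}|\le(\kappa/n)^{1/2}\quad\text{for all ellipsoids }E.$$

Now $K_H(x-\cdot)=K_H(0)\int_0^11_{E_s}\,ds$ for ellipsoids $E_s$. The triangle inequality in $L^2(ds)$ gives (13).

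Put $a=1/(d+1)$ and $H'=(1-a)H$. Then $K_{H'}(0)=(1+1/d)^{d/2}K_H(0)\le2K_H(0)$, so (13) at $H'$ gives

$$|\hat f(\cdot\,;H')-f_{H'}|\le2\tau_H\hat f(\cdot\,;H')^{1/2}+\tau_H^2.$$

For a unit vector $e$, the function $e^TH^{1/2}\{\nabla\hat f(\cdot\,;H)-\nabla f_H\}$ is the convolution of $\hat f(\cdot\,;H')-f_{H'}$ with $-a^{-1}(e^TH^{-1/2}z)K_{aH}(z)$. We have

$$\int a^{-2}(e^TH^{-1/2}z)^2K_{aH}(z)\,dz=d+1,\qquad K_{aH}*\hat f(\cdot\,;H')=\hat f(\cdot\,;H).$$

The Cauchy–Schwarz inequality now gives (14). □

**Proof of Theorem 4.** (a) Work on the event of Lemma 5, and let $C$ be a significant cluster at $H$. At $x\in\partial C$, the two conditions in (2) read

$$\hat f\ge\tau_H^2,\qquad\|H^{1/2}\nabla\hat f\|^2>9(d+1)\tau_H^2\hat f.$$

By (14), $\|H^{1/2}(\nabla\hat f-\nabla f_H)\|<\|H^{1/2}\nabla\hat f\|$, and so $(\nabla f_H)^TH\nabla\hat f>0$ at $x$.

Since $\nabla\hat f\ne0$ at $x$, the set $\{\hat f>\lambda\}$ is locally one side of a smooth hypersurface, and that side belongs to $C$. Thus the direction $H\nabla\hat f$ points into $C$, and $f_H$ increases in that direction. The maximum of $f_H$ over the compact closure of $C$ is therefore attained inside $C$. It is a stationary point, so by Theorem 1 it is $m_H$.

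(b) Take $G,h,\Pi,z_0,z_1$ from Lemma 4, and rescale $u$ to equal $f^G*K_{h^2I}$. By Sard's theorem, $u$ has a regular value $\lambda$ strictly between the two sides of (11). By compactness there is an $\varepsilon>0$ such that $\|\nabla u\|\ge\varepsilon$ on $\{|u-\lambda|\le\varepsilon\}$.

Lemma 5 holds at every level, and $\hat f\le K_{h^2I}(0)$. Hence $\hat f$ and $\nabla\hat f$ converge to $u$ and $\nabla u$ uniformly, in probability. With probability tending to one, $z_0$ and $z_1$ therefore lie in different components of $\{\hat f>\lambda\}$, and on the boundaries of these components both $\mathrm{ESS}$ and $\widehat W^{(1)}$ exceed a fixed positive multiple of $n$. Since $\kappa=O(\log n)$, both components satisfy (2). □

## References

Alvarez, O., Lasry, J.-M., Lions, P.-L., 1997. Convex viscosity solutions and state constraints. Journal de Mathématiques Pures et Appliquées 76, 265–288.

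Anderson, T.W., 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proceedings of the American Mathematical Society 6, 170–176.

Berman, R.J., Berndtsson, B., 2013. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. Annales de la Faculté des Sciences de Toulouse 22, 649–711.

Borell, C., 1975. Convex set functions in d-space. Periodica Mathematica Hungarica 6, 111–136.

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: A survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

Bozorgnia, F., 2026. Speciation in score-based diffusion as a partition problem. arXiv:2611.39479.

Brascamp, H.J., Lieb, E.H., 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. Journal of Functional Analysis 22, 366–389.

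Chaudhuri, P., Marron, J.S., 2000. Scale space view of curve estimation. The Annals of Statistics 28, 408–428.

Cordero-Erausquin, D., Klartag, B., 2015. Moment measures. Journal of Functional Analysis 268, 3834–3866.

Duong, T., Cowling, A., Koch, I., Wand, M.P., 2008. Feature significance for multivariate kernel density estimation. Computational Statistics and Data Analysis 52, 4225–4242.

Eskenazis, A., Moschidis, G., 2021. The dimensional Brunn–Minkowski inequality in Gauss space. Journal of Functional Analysis 280, 108914.

Fathi, M., 2019. Stein kernels and moment maps. The Annals of Probability 47, 2172–2185.

Fathi, M., Gozlan, N., Prod'homme, M., 2020. A proof of the Caffarelli contraction theorem via entropic regularization. Calculus of Variations and Partial Differential Equations 59, 96.

Godtliebsen, F., Marron, J.S., Chaudhuri, P., 2002. Significance in scale space for bivariate density estimation. Journal of Computational and Graphical Statistics 11, 1–21.

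Gozlan, N., Juillet, N., 2020. On a mixture of Brenier and Strassen theorems. Proceedings of the London Mathematical Society 120, 434–463.

Ibragimov, I.A., 1956. On the composition of unimodal distributions. Theory of Probability and its Applications 1, 255–260.

Ishige, K., Salani, P., Takatsu, A., 2022. Characterization of F-concavity preserved by the Dirichlet heat flow. arXiv:2207.13449.

Klartag, B., 2014. Logarithmically-concave moment measures I. In: Geometric Aspects of Functional Analysis. Lecture Notes in Mathematics 2116, Springer, 231–260.

McCann, R.J., 1997. A convexity principle for interacting gases. Advances in Mathematics 128, 153–179.

Milman, E., Nakamura, S., Tsuji, H., 2026. Gaussian inequalities with different covariance matrices – the heterovariant Gaussian Brunn–Minkowski inequality. arXiv:2610.13596.

Rockafellar, R.T., 1970. Convex Analysis. Princeton University Press, Princeton.

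Ruan, Y., 2027. A contraction criterion for monotone measure-preserving maps via convex-order projection. arXiv:2612.51013.

Rudin, W., 1987. Real and Complex Analysis, 3rd ed. McGraw-Hill, New York.

Silverman, B.W., 1981. Using kernel density estimates to investigate multimodality. Journal of the Royal Statistical Society, Series B 43, 97–99.

Strassen, V., 1965. The existence of probability measures with given marginals. The Annals of Mathematical Statistics 36, 423–439.

Uhrin, B., 1984. Some remarks about the convolution of unimodal functions. The Annals of Probability 12, 640–645.
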